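# Game of Coding: The Limits of Sybil Resistance When the Adversary's Knowledge Is Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) estimates a value from the reports of honest nodes and of a rational adversary. Honest noise is symmetric and bounded by $\Delta$. The DC accepts when the range of the reports is at most $\eta\Delta$, and then outputs their midrange. Akbari Nodehi, Cadambe and Maddah-Ali proved that this rule is Sybil resistant when the adversary knows the value exactly. They suggested that their conclusions extend to an adversary with a noisy estimate. We determine how far they extend when all adversarial nodes share one estimate, with symmetric error bounded by $\delta$.

We show that (i) Sybil resistance holds for all noise distributions and all numbers of honest nodes if and only if $\eta\ge 2+3\delta/\Delta$; (ii) at acceptance probability at least $\alpha$, extra identities multiply the attainable mean squared error by at most $1+1/\alpha$, which is best possible for $\alpha=1$ and for $\alpha\le1/9$; and (iii) the loss persists for every decoder that accepts whatever the range test accepts. With one honest node and full liveness, the worst-case factor by which $t$ identities raise the error under the best such decoder is $2-\Theta(t^{-2})$. It is exactly $8/5$ for $t=2$. For vectors decoded by the smallest enclosing ball, we give an example, with $\eta$ near $2$ and many honest nodes, in which $t$ identities gain a factor of at least $t-o(1)$.

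## I. Introduction

Error correction needs trust. A repetition code, for instance, recovers a value only if honest nodes outnumber adversarial ones. Decentralized machine learning platforms cannot promise such a majority, because one participant can register under many identities. This is known as a Sybil attack [7].

The game of coding [2] replaces the honest majority by an incentive. The adversary wants a large estimation error, but it is rewarded only if the data collector (DC) accepts the reports. In [1], this framework was extended from two nodes to any number, and a strong form of Sybil resistance was proved: whatever the adversary achieves with many nodes, it achieves with one. The tutorial [3] presents this as one of two key features of the framework. Later work treats vectors with two nodes [4], adversarial noise that depends on the computed value [5], and unknown utilities [6].

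In [1], [2], [4] and [5], however, the adversary knows the computed value exactly. Honest nodes are noisy because exact computation is expensive, and the adversary faces the same expense. A footnote in [1] notes that the adversary may have only a noisy estimate, and states that the scheme and its main insights would still apply.

Part of this is immediate: the error bounds of [1] also bound a less informed adversary. Sybil resistance is different, because it compares two adversaries with the same information. Its proof replaces all adversarial reports by the one farthest from the true value, and a noisy adversary cannot tell which report that is. It can instead place one node on each side of its estimate and profit from whichever lands farther out. This raises three questions.

1. **The Effect of the Adversary's Noise:** How accurate must its estimate be for extra identities to be useless?
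2. **The Gain from Extra Identities:** When they are useful, how much do they gain?
3. **The Role of the Decoder:** Can a different decoder remove the loss?

Section II gives the model and Section III the results. Sections IV–IX and the appendices contain the proofs.

### A. Main Contributions of This Paper

- For the scalar rule of [1], we prove that Sybil resistance holds in all instances exactly when $\eta\ge2+3\delta/\Delta$. The case $\delta=0$ is Theorem 2 of [1]. With two or more honest nodes and $\eta$ slightly above $2$, it fails even when the adversary and the honest nodes have the same uniform noise.
- We bound the gain at liveness $\alpha$ by $1+1/\alpha$, with matching examples for $\alpha=1$ and $\alpha\le1/9$. For the adversarial utilities used in the examples of [1], the gain at a fixed threshold can be arbitrarily large.
- We prove a lower bound for all decoders that accept whatever the range test accepts, and show that it affects the Stackelberg equilibrium. For one honest node and full liveness, an explicit estimator matches the bound exactly for $t=2$. For every $t$, it matches the bound's distance from $2$ up to a constant factor.
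- For the enclosing-ball rule in dimension at least two, we show that no bound on the gain is independent of the number of identities.

The error–liveness curve and the reduction to the two extreme reports come from [1], [2]. Our lower bound for general decoders uses two indistinguishable scenarios, a standard method in distributed computing [8] and statistics. The new ingredient there is an arithmetic progression of decoy reports.

### B. Notation

Bold letters denote random variables. We write $x_+=\max(x,0)$, and $\operatorname{dist}(x,S)$ for the distance from $x$ to a set $S$. The statement $\mathbf w=\pm\rho$ means that each sign has probability $1/2$. From now on, units are chosen so that $\Delta=1$.

## II. Problem Formulation

There are $\ell\ge1$ honest nodes and $t\ge1$ adversarial nodes. The adversarial set is a uniformly random subset of the $N=\ell+t$ nodes. The DC wants to estimate $\mathbf u\sim\mathrm{unif}[-M,M]$.

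Honest node $h$ reports $\mathbf u+\mathbf n_h$. The noises $\mathbf n_h$ are i.i.d. and independent of $\mathbf u$, with a symmetric density $f$ that vanishes outside $[-1,1]$. We say that $f$ has *full support* if every subinterval of $[-1,1]$ has positive probability.

The adversary observes
$$\mathbf v=\mathbf u+\mathbf w,$$
where $\mathbf w$ is symmetric, $|\mathbf w|\le\delta$, and $\mathbf w$ is independent of $\mathbf u$ and the honest noises. It has only this observation, so extra identities bring no extra information. Its nodes report $\mathbf v+\mathbf z_1,\dots,\mathbf v+\mathbf z_t$. A *strategy* is a joint distribution for the offsets $\mathbf z_i$, which are drawn independently of everything else. Taking $\delta=0$ gives the model of [1].

The *range rule* with threshold $\eta\ge2$ processes the reports $\underline{\mathbf y}$ in two steps.

1. **Accept or Reject:** accept if and only if $\max\underline{\mathbf y}-\min\underline{\mathbf y}\le\eta$.
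2. **Estimation:** output the midrange $(\max\underline{\mathbf y}+\min\underline{\mathbf y})/2$.

Let $\mathsf{PA}$ be the probability of acceptance, or liveness. Let $\mathsf{MSE}$ be the mean squared error conditioned on acceptance. The DC commits to its rule first. The adversary then maximizes a utility $Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$ that is strictly increasing in both arguments. At a Stackelberg equilibrium, the DC's choice maximizes its own utility $Q_{\mathsf{DC}}(\mathsf{MSE},\mathsf{PA})$ against the least favorable best response.

For the range rule and $0<\alpha\le1$, define
$$c_t(\alpha)=\sup\{\mathsf{MSE}:\ \text{strategies for $t$ nodes with }\mathsf{PA}\ge\alpha\},$$
with $\sup\emptyset=0$. We suppress the dependence on $\ell$, $\eta$, $f$ and $\mathbf w$. Nodes can repeat a report, so $c_t\ge c_1$.

**Definition 1.** The range rule is *Sybil resistant at* $(\eta,\delta)$ if $c_t(\alpha)=c_1(\alpha)$ for all $\ell$, $t$, $\alpha$ and $f$, and all symmetric $\mathbf w$ bounded by $\delta$.

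**Definition 2.** A *decoder* is any map, possibly randomized, from the reports to a rejection or an estimate. It may depend on all parameters and distributions of the model. It is *$\eta$-admissible* if it accepts whenever the range of the reports is at most $\eta$. We write $c_t^{\mathcal D}$ for the analogue of $c_t$ under a decoder $\mathcal D$.

Thus a $2$-admissible decoder never rejects reports that are all within $\Delta$ of a common value. Every rule available to the DC in [1] is $2$-admissible.

## III. Main Results

### A. Fundamental Results

The first result gives the exact boundary of Sybil resistance.

**Theorem 1.** Let $\eta\ge2$ and $\delta\ge0$. The range rule is Sybil resistant at $(\eta,\delta)$ if and only if
$$\eta\ge2+3\delta.$$
In that case, every strategy for $t$ nodes is matched by a one-node strategy with the same $\mathsf{PA}$ and at least the same $\mathsf{MSE}$.

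The proof is in Section IV. At such thresholds, the outcomes of the adversary's best responses do not depend on $t$, whatever its utility. The next result bounds the gain at all thresholds.

**Theorem 2.** In every instance and for every $t\ge2$,
$$c_t(\alpha)=c_2(\alpha)\le\Big(1+\frac1\alpha\Big)c_1(\alpha).$$
Conversely, fix $\alpha$, $\delta>0$ and $f$ with full support. The supremum of $c_2(\alpha)/c_1(\alpha)$ over $\ell$, $\eta$ and symmetric $\mathbf w$ bounded by $\delta$ is at least
$$\max\Big\{2,\ \min\Big\{1+\frac1\alpha,\ \frac{5(1-\alpha)}{4\alpha}\Big\}\Big\}.$$
In particular, the factor $1+1/\alpha$ is best possible for $\alpha=1$ and for $\alpha\le1/9$.

The proof is in Section V. Note that the examples work for arbitrarily small $\delta>0$.

**Corollary 1.** Let $Q_{\mathsf{AD}}=\log\mathsf{MSE}+\lambda\log\mathsf{PA}$. Compare the adversary's best utility with $t\ge2$ nodes and with one node, under the range rule with the same threshold. If $\lambda\ge1$, the difference is at most $\log2$. If $0<\lambda<1$, it is unbounded over instances.

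The proof is in Appendix B. The examples of [1] use $\lambda=0.7$ and $\lambda=0.25$.

We next allow arbitrary admissible decoders.

**Theorem 3.** Let $t=k\ell$ for an integer $k\ge1$. Suppose that $f$ vanishes outside $[-\gamma,\gamma]$ and that $L\triangleq\eta-2\gamma$ lies in $(0,M]$. Let $\mathbf w=\pm\frac{k+1}{2k}L$. There is a strategy for $t$ nodes under which every $\eta$-admissible decoder has
$$\mathsf{PA}=1,\qquad \mathsf{MSE}\ge\frac{L^2}{4}\Big(1-\frac{L}{2M}\Big).$$
Against one node, the range rule satisfies
$$c_1(1)\le\bigg(\frac L2\sqrt{\frac{k^2+1}{2k^2}}+\frac{5\gamma}{2}\bigg)^2 .$$

The proof is in Section VI. The ratio of the two bounds tends to $2k^2/(k^2+1)$ as $\gamma/\eta\to0$ and $\eta/M\to0$. In this regime the adversary's estimate is much less accurate than an honest report. The gap remains when both players optimize.

**Corollary 2.** Take the noise distributions of Theorem 3 with $\eta=2$ and $k\ge2$. Let $Q_{\mathsf{AD}}=\log\mathsf{MSE}+2\log\mathsf{PA}$ and $Q_{\mathsf{DC}}=-\mathsf{MSE}$. Let the DC choose either among all range rules or among all $2$-admissible decoders. As $\gamma\to0$ and $M\to\infty$, at any Stackelberg equilibrium, both $\mathsf{MSE}$ and $\exp(Q_{\mathsf{AD}})$ are

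- at most $\frac{k^2+1}{2k^2}+o(1)$ with one adversarial node;
- at least $1-o(1)$ with $k\ell$ adversarial nodes.

The proof is in Appendix C. Hence neither utility equality in Theorem 3 of [1] extends to a noisy adversary.

For one honest node, Theorem 3 is nearly tight. Define the *price of $t$ identities* as
$$G_t=\sup\ \inf_{\mathcal D}\ \frac{c_t^{\mathcal D}(1)}{c_1(1)}.$$
The supremum is over all $\eta$, $M$, $f$ and bounded symmetric $\mathbf w$, with $\ell=1$ and $c_1(1)>0$. The infimum is over $\eta$-admissible decoders. When $\mathbf w=0$, the infimum is at most $1$ by [1].

**Theorem 4.** We have $G_2=8/5$, and for every $t\ge2$,
$$2-\frac{2}{t^2+1}\ \le\ G_t\ \le\ 2-\frac{2}{3t^2}.$$
The upper bounds are achieved by the range test together with the estimator
$$(1-\tau)\cdot\text{midrange}+\tau\cdot\text{mean},\qquad \tau=\frac{t+1}{(t-1)(3t-1)}.$$

The proof is in Section VII.

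**Remark 1.** We have $G_t<2$ for all $t$, while $G_t\to2$. Against the best decoder, no finite number of identities attains the limiting price.

**Remark 2.** We do not determine $G_t$ exactly for $t\ge3$, or the best factor in Theorem 2 for $1/9<\alpha<1$.

### B. Analytical Results

The failure does not require special distributions. It occurs when the adversary runs the same approximate computation as an honest node.

**Theorem 5.** Let the honest noise and $\mathbf w$ be uniform on $[-1,1]$, and let $\eta=2+\varepsilon$ with $0<\varepsilon\le1$. Then
$$c_2(1)-c_1(1)\ge\frac{\varepsilon^3}{24}-\frac{2\varepsilon^{\ell+2}}{(\ell+1)(\ell+2)}.$$
The right side is positive if $\ell\ge2$ and $\varepsilon<1/4$, and also if $\ell\ge6$. For fixed $\varepsilon$, the ratio $c_2(1)/c_1(1)$ tends to $2$ as $\ell\to\infty$.

The proof is in Section VIII.

**Example 1.** Take $\ell=18$ and $\eta=2.75$. By (7) below, $c_1(1)\approx0.0300$ and $c_2(1)\ge0.0547$. A second identity raises the error by over $80\%$ with no loss of liveness.

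For vectors in $\mathbb R^D$, define the *ball rule* as follows. It accepts if the smallest Euclidean ball containing the reports has diameter at most $\eta$, and it outputs the center of that ball. The error is the squared Euclidean distance. For $D=1$ this is the range rule, and for two nodes it is the rule of [4]. It differs from the bounding-box rule of [5].

**Theorem 6.** Let $D\ge2$ and $0<\delta<1$. Let the honest noise be uniform on the unit ball, and let $\mathbf w$ be uniform on the ball of radius $\delta$. For every $t$ there is $\eta_t>2$ such that the ball rule with $2<\eta<\eta_t$ satisfies
$$\liminf_{\ell\to\infty}\frac{c_t(1)}{c_1(1)}\ge t.$$
If instead $\mathbf w=0$, the ratio tends to $1$.

The proof is in Section IX.

## IV. Proof of Theorem 1

Let $\mathbf n_-$ and $\mathbf n_+$ be the smallest and largest honest noises. Under the range rule, only the smallest offset $a$ and the largest offset $b$ matter. The estimation error is $e_{a,b}(\mathbf w)/2$, where
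$$e_{a,b}(x)=\max(\mathbf n_+,x+b)+\min(\mathbf n_-,x+a).$$
This function is nondecreasing in $a$ and in $b$. Let $\mathcal A_{a,b}$ be the acceptance event, and set
$$P(a,b)=\Pr(\mathcal A_{a,b}),\qquad W(a,b)=\tfrac14\,\mathbb E\big[e_{a,b}(\mathbf w)^2\,\mathbf 1_{\mathcal A_{a,b}}\big].$$
For a strategy with extreme offsets $\mathbf a$ and $\mathbf b$,
$$\mathsf{PA}=\mathbb E\,P(\mathbf a,\mathbf b),\qquad \mathsf{PA}\cdot\mathsf{MSE}=\mathbb E\,W(\mathbf a,\mathbf b).\tag{1}$$

One node corresponds to $a=b=z$, and we then write $e_z$, $\mathcal A_z$, $P(z)$ and $W(z)$. A pair with $b-a>\eta$ is never accepted, so it is equivalent to one node with a large offset. We therefore assume $b-a\le\eta$ throughout.

We use two lemmas, proved in Appendix A.

**Lemma 1.** If $0\le x\le L$, $\ p,q\in[0,L+x]$ and $p+q\le2L$, then $p^2+q^2\le2(L^2+x^2)$.

For the second lemma, let $P^\infty_\eta$ and $W^\infty_\eta$ be defined as above with $\mathbf n_\pm$ replaced by $\pm1$. In this limiting model,
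$$|e_z(\mathbf w)|=\operatorname{dist}(\mathbf w+z,[-1,1]),$$
and one node is accepted exactly when this distance is at most $\eta-2$.

**Lemma 2.** If $f$ has full support, there is a sequence $\gamma_\ell\to0$ such that, uniformly in $(a,b)$ as $\ell\to\infty$,
$$P^\infty_\eta\le P\le P^\infty_{\eta+2\gamma_\ell}+o(1),\qquad W^\infty_\eta-o(1)\le W\le W^\infty_{\eta+2\gamma_\ell}+o(1).$$

We also use Harris's inequality [9], [10]: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

### A. Proving Sufficiency of $\eta\ge2+3\delta$

By (1), it suffices to find for each $(a,b)$ an offset $z$ with $P(z)=P(a,b)$ and $W(z)\ge W(a,b)$. By symmetry, $(a,b)$ and $(-b,-a)$ have the same $P$ and $W$. We may thus assume $d\triangleq a+b\ge0$. Put
$$\beta=\eta-1-\delta\ge1+2\delta,\qquad \kappa=\mathbb E\,\mathbf n_+=-\mathbb E\,\mathbf n_-\le1.$$
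We show that $z=b$ or $z=\beta$ works.

**Case 1: $b>\beta$.** Here $\mathbf w+b\ge1$. Both $\mathcal A_{a,b}$ and $\mathcal A_b$ are therefore the event $\{\mathbf w+b-\mathbf n_-\le\eta\}$. Moreover,
$$e_b(\mathbf w)=\mathbf w+b+\mathbf n_-\ge0,\qquad e_{a,b}(\mathbf w)=\min\{e_b(\mathbf w),\,2\mathbf w+d\}.$$
Since $a\ge b-\eta$,
$$e_b(\mathbf w)+2\mathbf w+d\ \ge\ 3b-\eta-3\delta-1\ \ge\ 2(\eta-2-3\delta)\ \ge\ 0.$$
Hence $|e_{a,b}(\mathbf w)|\le e_b(\mathbf w)$, and $z=b$ works.

In the remaining cases $|a|\le b\le\beta$. Then $P(a,b)=P(b)=P(\beta)=1$, so only $W$ needs to be compared. Also, $e_\beta(x)=\beta+\mathbf n_-+x$ for $|x|\le\delta$.

**Case 2: $1\le b\le\beta$.** Fix the honest noises and $x\in[0,\delta]$. Put $L=\beta+\mathbf n_-\ge2\delta$, so that $e_\beta(\pm x)=L\pm x$. Let $p=|e_{a,b}(x)|$ and $q=|e_{a,b}(-x)|$.

We have $e_{a,b}(x)=\min\{x+b+\mathbf n_-,\,2x+d\}\ge0$, and so
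$$p\le\min\{L+x,\ 2x+d\}.$$
We also have
$$\min\{-x,\ d-2x\}\ \le\ (b-x)+\min(-1,a-x)\ \le\ e_{a,b}(-x)\ \le\ L-x.$$
Since $x\le L-x$, either $q\le L-x$ or $q\le2x-d$. In the first case $p+q\le2L$. In the second, $p+q\le4x\le2L$. In both cases $q\le L$.

Lemma 1 now gives $p^2+q^2\le e_\beta(x)^2+e_\beta(-x)^2$. Averaging, and using the symmetry of $\mathbf w$, we obtain $W(a,b)\le W(\beta)$.

**Case 3: $b<1$ and $a\ge\delta-\kappa$.** Fix $x\in[-\delta,\delta]$ and let
$$\mathbf J=e_b(x)-e_{a,b}(x)=\min(\mathbf n_-,x+b)-\min(\mathbf n_-,x+a).$$
Then $\mathbf J\ge0$, and $\mathbf J$ is nondecreasing in each honest noise. If $\mathbf J>0$, then $\mathbf n_->x+a$, and so $e_{a,b}(x)\ge\mathbf n_++x+a\ge\mathbf n_+-\kappa$. Therefore
$$e_b(x)^2-e_{a,b}(x)^2=\mathbf J^2+2\mathbf J\,e_{a,b}(x)\ge2\mathbf J(\mathbf n_+-\kappa).$$
By Harris's inequality, the right side has nonnegative expectation. Hence $W(a,b)\le W(b)$.

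**Case 4: $b<1$ and $a<\delta-\kappa$.** Put $s=1+a$ and $L=\beta-\kappa$. Then
$$0\le d<s,\qquad L\ge\max\{2\delta,\ s+\delta\}.$$
The definition of $e_{a,b}$ gives, for every real $x$,
$$\min\{x+d-s,\ 2x+d\}\le e_{a,b}(x)\le\max\{s+x,\ 2x+d\}.$$
For $x\in[0,\delta]$, define $p$ and $q$ as in Case 2. Then
$$p\le\max\{s+x,\ 2x+d\}\le L+x,$$
$$q\le\max\{s-x,\ s+x-d,\ 2x-d\}\le L.$$
If $p\le s+x$, then $p+q\le2L$. Otherwise $p\le2x+d$, and
$$p+q\le\max\{s+x+d,\ s+3x,\ 4x\}\le2L.$$
Lemma 1 and Jensen's inequality give
$$4W(a,b)\le L^2+\mathbb E\,\mathbf w^2\le\mathbb E(\beta+\mathbf n_-)^2+\mathbb E\,\mathbf w^2=4W(\beta).$$
This proves sufficiency.

### B. Proving Necessity of $\eta\ge2+3\delta$

First let $\eta=2+\varepsilon$ with $0<\varepsilon<3\delta$. Take any $f$ with full support, and let $\mathbf w=\pm\rho$ with
$$\varepsilon/3<\rho\le\min(\delta,\varepsilon/2).$$

Use two nodes, with $a=-1-\rho$ and $b=1+\varepsilon-\rho$. The interval $[\mathbf w+a,\mathbf w+b]$ has length $\eta$ and always contains $[-1,1]$. Thus $P(a,b)=1$ and $e_{a,b}(\mathbf w)\in\{\varepsilon,\ \varepsilon-4\rho\}$, which gives
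$$c_2(1)\ge\frac{\varepsilon^2+(4\rho-\varepsilon)^2}{8}.$$

One node with $\mathsf{PA}=1$ must use offsets with $|z|\le1+\varepsilon-\rho$. The function $z\mapsto\mathbb E\operatorname{dist}(\mathbf w+z,[-1,1])^2$ is even and convex, so it is largest at the endpoints. By Lemma 2,
$$c_1(1)\le\frac{\varepsilon^2+(\varepsilon-2\rho)^2}{8}+o(1).$$
Since $4\rho-\varepsilon>\varepsilon-2\rho\ge0$, we have $c_2(1)>c_1(1)$ for large $\ell$.

Finally, let $\eta=2$ and $\delta>0$. Choose $0<r<1$ with $2<2r+3\delta$, and let $f$ be uniform on $[-r,r]$. Dividing all values by $r$ reduces this to the previous case. ∎

## V. Proof of Theorem 2

### A. Proving the Upper Bound

Equation (1) gives $c_t=c_2$ for $t\ge2$. Since $b-a\le\eta$, we have $\mathcal A_{a,b}=\mathcal A_a\cap\mathcal A_b$. Also $e_a\le e_{a,b}\le e_b$, so $e_{a,b}^2\le e_a^2+e_b^2$. It follows that
$$W(a,b)\le W(a)+W(b),\qquad 2P(a,b)\le P(a)+P(b)\le1+P(a,b).$$

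Given a strategy, let one node draw $(\mathbf a,\mathbf b)$ from it and use either offset with probability $1/2$. Its performance $(\mathsf{MSE}',\mathsf{PA}')$ satisfies
$$\mathsf{PA}\le\mathsf{PA}'\le\frac{1+\mathsf{PA}}2,\qquad \mathsf{PA}'\cdot\mathsf{MSE}'\ge\frac{\mathsf{PA}\cdot\mathsf{MSE}}2.\tag{2}$$
If $\mathsf{PA}\ge\alpha$, then $\mathsf{MSE}\le(1+1/\mathsf{PA})\,\mathsf{MSE}'\le(1+1/\alpha)\,c_1(\alpha)$.

### B. Proving the Lower Bound

In the construction, almost all the error comes from rare values of $\mathbf w$ near two points $\pm r$. Two nodes exploit both points, and they cause rejection outside $[-r,r]$. One node exploits only one point, and it is also accepted on many outcomes with negligible error.

We may assume $\delta\le1/2$. Put $r=\delta/2$. Take $\zeta>0$ small and $0<\varepsilon\le\zeta^2$, and set
$$\eta=2+\varepsilon,\qquad \theta=\varepsilon(1-1/\sqrt2).$$
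Let $\mathbf w$ have

- an atom of mass $\zeta$ at each of $\pm r$;
- an atom of mass $\zeta/2$ at each of $\pm(r-\theta)$;
- mass $(1-3\zeta)\alpha$, spread uniformly on $[-r,r]$;
- mass $(1-3\zeta)(1-\alpha)$, spread uniformly on $\{r\le|x|\le2r\}$.

We measure $W$ and $\mathsf{MSE}$ in units of $\zeta\varepsilon^2/4$. Below, $o(1)$ refers to $\ell\to\infty$ with everything else fixed. Constants in $O(\cdot)$ depend only on $\alpha$ and $\delta$.

**Two nodes.** Take $b=-a=1+\varepsilon-r$. In the limiting model, the reports are accepted exactly when $|\mathbf w|\le r$, and $|e_{a,b}(\mathbf w)|=(|\mathbf w|-r+\varepsilon)_+$. Thus $P^\infty_\eta\in[\alpha,\alpha+3\zeta]$, and the four atoms contribute $2(1+\frac14)=\frac52$ units to $W^\infty_\eta$. By Lemma 2,
$$\alpha\le P(a,b)\le\alpha+3\zeta+o(1),\qquad W(a,b)\ge\tfrac52-o(1).\tag{3}$$

**One node.** By symmetry, let $z\ge0$. Then $\mathbf w+z\ge-1$. Put $\varepsilon'=\varepsilon+2\gamma_\ell$. Only values of $\mathbf w$ in
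$$I=(1-z,\ 1-z+\varepsilon']$$
contribute to $W^\infty_{2+\varepsilon'}(z)$, and for them $e_z(\mathbf w)=\mathbf w+z-1$ in the limiting model. The continuous part of $\mathbf w$ contributes $O(\varepsilon/\zeta)+o(1)$ units. Also $P(z)\ge\Pr(\mathbf w\le1-z+\varepsilon)$.

The interval $I$ is too short to contain atoms of both signs.

- Suppose it contains a positive atom. The heavier positive atom is the upper one, so the atoms contribute at most $1+\frac14+o(1)$ units. In this case $P(z)\ge\frac{1+\alpha}2-O(\zeta)-o(1)$.
- Suppose it contains a negative atom. One atom alone contributes at most $1+o(1)$ units. The heavier negative atom is the lower one, so both together contribute at most $\frac12+\frac12+o(1)$. In this case $P(z)\ge\frac{1-\alpha}2-O(\zeta)-o(1)$.

For $\alpha<1$, put $K=\max\{\frac{5}{2(1+\alpha)},\frac{2}{1-\alpha}\}$. By Lemma 2, uniformly in $z$,
$$W(z)\le\min\big\{\tfrac54,\ (K+O(\zeta))P(z)\big\}+O(\varepsilon/\zeta)+o(1).\tag{4}$$
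For $\alpha=1$, we keep only the first term of the minimum, here and in the next display. From (1), (3) and (4),
$$c_2(\alpha)\ge\frac{5}{2(\alpha+3\zeta)}-o(1),\qquad c_1(\alpha)\le\min\Big\{\frac5{4\alpha},\,K\Big\}+O(\zeta)+o(1).$$
Letting $\ell\to\infty$ and then $\zeta\to0$ gives the stated ratio. Finally, $5(1-\alpha)/4\ge1+\alpha$ exactly when $\alpha\le1/9$. ∎

## VI. Proof of Theorem 3

Put $s=L/k$ and $\rho=(k+1)s/2$. Write $\mathbf w=\boldsymbol\xi\rho$, where $\boldsymbol\xi=\pm1$.

**Many nodes.** The adversary splits its nodes uniformly at random into $k$ labeled groups of size $\ell$. Each node in group $i\in\{1,\dots,k\}$ reports
$$\mathbf v+\Big(i-\frac{k+1}2\Big)s$$
plus a fresh sample from $f$.

The centers of these groups are $\mathbf u+\boldsymbol\xi s,\dots,\mathbf u+\boldsymbol\xi ks$, in some order. The honest nodes form one more group, centered at $\mathbf u$. The $k+1$ centers therefore form an arithmetic progression of total length $L$, with midpoint $\mathbf c=\mathbf u+\boldsymbol\xi L/2$. The range of the reports is at most $L+2\gamma=\eta$, so every $\eta$-admissible decoder accepts.

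Given $(\mathbf c,\boldsymbol\xi)$, the $N$ nodes are split uniformly among the $k+1$ centers, with $\ell$ nodes at each, and their noises are i.i.d. with density $f$. This distribution does not depend on $\boldsymbol\xi$.

The event $|\mathbf c|\le M-L/2$ has probability $1-L/(2M)$. On this event, $\boldsymbol\xi$ is uniform given $\mathbf c$. Hence, even given $\mathbf c$ and all the reports, $\mathbf u$ is equally likely to be $\mathbf c-L/2$ or $\mathbf c+L/2$. Every estimate then has conditional mean squared error at least $L^2/4$. This proves the first bound.

**One node.** Let $z\ge0$. If the reports are accepted with positive probability when $\mathbf w=\rho$, then
$$z\le\eta+\gamma-\rho=L-\rho+3\gamma.\tag{5}$$
We always have $|e_z(\mathbf w)-(\mathbf w+z)|\le2\gamma$. For $z$ satisfying (5), the triangle inequality gives
$$\sqrt{W(z)}\le\tfrac12\sqrt{\rho^2+z^2}+\gamma\le\tfrac12\sqrt{\rho^2+(L-\rho)^2}+\tfrac52\gamma=\frac L2\sqrt{\frac{k^2+1}{2k^2}}+\frac{5\gamma}2.\tag{6}$$
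Negative offsets are symmetric. A strategy with $\mathsf{PA}=1$ uses only offsets whose absolute value satisfies (5), so the second bound follows. ∎

## VII. Proof of Theorem 4

Apply Theorem 3 with $\ell=1$, $k=t$ and $\eta=2$, and let $\gamma\to0$ and $M\to\infty$. This gives $G_t\ge2t^2/(t^2+1)$, which is the lower bound. For $t=2$ it equals $8/5$.

For the upper bounds, let $\mathbf n$ be the honest noise and put
$$\mathbf x=\mathbf n-\mathbf w,\qquad \sigma^2=\mathbb E\,\mathbf x^2,\qquad \beta=\eta-\operatorname{ess\,sup}|\mathbf x|.$$
Under the range test, $\mathsf{PA}=1$ requires all offsets to lie in $[-\beta,\beta]$ almost surely. For one node this is also sufficient, and the error is $(\mathbf n+\mathbf w+z)/2$. Hence
$$c_1(1)=\frac{\sigma^2+\beta^2}{4}.$$

Fix $t$ offsets in $[-\beta,\beta]$, with minimum $a$, maximum $b$ and mean $\bar z$. Let
$$\psi(x)=a+b-\operatorname{median}(a,x,b).$$
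This function is nonincreasing and takes values in $[a,b]$. The midrange of the reports is $\mathbf v+(\mathbf x+\psi(\mathbf x))/2$. The proposed estimate therefore exceeds the honest report by $\Phi(\mathbf x)$, where
$$2\Phi(x)=-px+q\psi(x)+r\bar z,\qquad q=1-\tau,\quad r=\frac{2\tau t}{t+1},\quad p=q+r.$$
For our choice of $\tau$, we have $q>0$, $\ p=\frac{3t}{3t-1}>1$ and $p+r=\frac t{t-1}$.

**Step 1: removing the honest noise.** The estimation error is $\mathbf n+\Phi(\mathbf x)$, and
$$(\mathbf n+\Phi(\mathbf x))^2-\Phi(\mathbf x)^2=\mathbf n\mathbf w+\mathbf n\big(\mathbf x+2\Phi(\mathbf x)\big).$$
The first term has mean zero. Since $p>1$, the quantity $\mathbf x+2\Phi(\mathbf x)$ is nonincreasing in $\mathbf n$ for fixed $\mathbf w$. As $\mathbb E\,\mathbf n=0$, the second term has nonpositive mean. It is therefore enough to bound $\mathbb E\,\Phi(\mathbf x)^2$.

**Step 2: general $t$.** Let $s$ be the standard deviation of $\psi(\mathbf x)$, and let $m=|\mathbb E\,\psi(\mathbf x)|$. Then $s^2+m^2\le\beta^2$. Splitting the second moment into variance and squared mean, and using the triangle inequality,
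$$4\,\mathbb E\,\Phi(\mathbf x)^2\le(p\sigma+qs)^2+(r\beta+qm)^2\le\Big(\sqrt{p^2\sigma^2+r^2\beta^2}+q\beta\Big)^2.$$
Put $y=qp^2/(p+r)$, so that $r^2/p^2+q^2/y=1$. By the Cauchy–Schwarz inequality, the right side is at most
$$(p^2+y)\Big(\sigma^2+\frac{r^2\beta^2}{p^2}+\frac{q^2\beta^2}{y}\Big)=\frac{2p^3}{p+r}\,(\sigma^2+\beta^2).$$
Averaging over the offsets gives
$$G_t\le\frac{2p^3}{p+r}=\frac{54t^2(t-1)}{(3t-1)^3}=2-\frac{2(9t-1)}{(3t-1)^3}\le2-\frac2{3t^2}.$$

**Step 3: $t=2$.** Now $p=6/5$, $q=2/5$ and $\bar z=(a+b)/2$. We have
$$2\Phi(x)=-p(x-\bar z)+q(\psi(x)-\bar z),\qquad |\psi(x)-\bar z|\le\frac{b-a}2.$$
The Cauchy–Schwarz inequality gives
$$4\,\mathbb E\,\Phi(\mathbf x)^2\le(p^2+q^2)\Big(\sigma^2+\frac{a^2+b^2}2\Big)\le\frac85(\sigma^2+\beta^2).$$
Hence $G_2\le8/5$. ∎

## VIII. Proof of Theorem 5

Rescale all noises by $x\mapsto(1+x)/2$. The honest noises and $\mathbf w$ become uniform on $[0,1]$, and offsets are halved. The original estimation error equals $\max+\min-1$ in the new coordinates.

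Let $\mathbf m_-$ and $\mathbf m_+$ be the rescaled honest extremes. If the adversarial extremes are at $x\le y$, the error is $\mathbf e_0+\mathbf A-\mathbf B$, where
$$\mathbf e_0=\mathbf m_-+\mathbf m_+-1,\qquad \mathbf A=(y-\mathbf m_+)_+,\qquad \mathbf B=(\mathbf m_--x)_+.$$
Put $\varphi=\mathbb E\,\mathbf e_0^2=\frac{2}{(\ell+1)(\ell+2)}$ and $H(y)=\mathbb E[\mathbf A^2+2\mathbf A\mathbf e_0]$. By reflection symmetry, the mean squared error is
$$\varphi+H(y)+H(1-x)-2\,\mathbb E[\mathbf A\mathbf B].$$

The variable $\mathbf m_+$ has density $\ell m^{\ell-1}$, and $\mathbb E[\mathbf m_-\mid\mathbf m_+]=\mathbf m_+/\ell$. Integrating gives
$$H(y)=\begin{cases}0,&y\le0,\\[2pt] -\dfrac{2y^{\ell+1}(1-y)}{\ell+1},&0\le y\le1,\\[8pt] (y-1)^2+\dfrac{2(y-1)}{\ell+1},&y\ge1.\end{cases}$$
For the cross term,
$$0\le\mathbb E[\mathbf A\mathbf B]=\iint_{x<x'<y'<y}\Pr(x'<\mathbf m_-,\ \mathbf m_+<y')\,dx'\,dy'\le\frac{(y-x)^{\ell+2}}{(\ell+1)(\ell+2)},$$
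because the integrand is at most $(y'-x')^\ell$.

Let $s=\varepsilon/2$ and $I(r)=\int_r^{1+r}H(y)\,dy$. One node with rescaled offset $r$ is always accepted exactly when $|r|\le s$. Its mean squared error is $\varphi+I(r)+I(-r)$. For $0\le r\le s$, the derivative of this expression is $H(1+r)-H(r)-H(1-r)\ge0$, so the best offset is $r=s$. Two nodes with rescaled offsets $\pm s$ are also always accepted. Thus
$$c_1(1)=\varphi+I(s)+I(-s),\qquad c_2(1)\ge\varphi+2I(s)-\frac{2\varepsilon^{\ell+2}}{(\ell+1)(\ell+2)}.\tag{7}$$

Since $H\le0$ on $[-s,s]$ and $H(1-r)\ge-2r/(\ell+1)$ for $0\le r\le s$,
$$I(s)-I(-s)\ge\int_0^s\big(H(1+r)+H(1-r)\big)\,dr\ge\int_0^sr^2\,dr=\frac{\varepsilon^3}{24}.$$
This proves the stated inequality. Its right side is positive when $\varepsilon^{\ell-1}<(\ell+1)(\ell+2)/48$, which covers both stated ranges.

As $\ell\to\infty$, we have $\varphi\to0$, $I(-s)\to0$ and $I(s)\to\varepsilon^3/24$. By (7), the ratio has lower limit at least $2$. By Theorem 2, it never exceeds $2$. ∎

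## IX. Proof of Theorem 6

Let $B$ be the unit ball. Put $\eta=2+\varepsilon$ and $\beta=1+\varepsilon-\delta$. The smallest ball containing $B$ and a point $y$ has diameter $2+\operatorname{dist}(y,B)$. Its center has norm $\operatorname{dist}(y,B)/2$.

As $\ell\to\infty$, the convex hull of the honest noises converges almost surely to $B$ in Hausdorff distance. The smallest enclosing ball is unique and depends only on the convex hull. By compactness, its center is uniformly continuous on the compact subsets of any bounded region. We may therefore replace the honest noises by $B$ when computing the limiting error, uniformly over bounded offsets.

One node is always accepted exactly when $\|z\|\le\beta$. The function $z\mapsto\mathbb E\operatorname{dist}(\mathbf w+z,B)^2$ is convex and rotation invariant. Hence, for any unit vector $\theta$,
$$\lim_{\ell\to\infty}c_1(1)=V\triangleq\tfrac14\,\mathbb E\operatorname{dist}(\mathbf w+\beta\theta,B)^2>0.$$

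Now fix distinct unit vectors $\theta_1,\dots,\theta_t$ and use the offsets $\beta\theta_i$. The noise of node $i$ lies outside $B$ exactly when $\mathbf w$ lies in
$$S_i=\{x:\ \|x\|\le\delta,\ \|x+\beta\theta_i\|>1\}.$$
Since $\delta<1$, the only $x$ with $\|x\|\le\delta$ and $\|x+(1-\delta)\theta_i\|\ge1$ is $\delta\theta_i$. By compactness, $S_i$ shrinks to this point as $\varepsilon\to0$. The sets $S_i$ are thus disjoint for all small $\varepsilon$.

For such $\varepsilon$, at most one node has noise outside $B$, and its distance from $B$ is at most $\varepsilon$. The reports are always accepted, and
$$\lim_{\ell\to\infty}\mathsf{MSE}=\sum_{i=1}^t\tfrac14\,\mathbb E\operatorname{dist}(\mathbf w+\beta\theta_i,B)^2=tV.$$

If $\mathbf w=0$, one node with $\|z\|=1+\varepsilon$ attains limiting error $\varepsilon^2/4$. No strategy does better. Indeed, a ball of diameter at most $2+\varepsilon$ that contains $(1-o(1))B$ has its center within $\varepsilon/2+o(1)$ of the origin. ∎

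## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Assume $p\ge q$. If $p\le L$, then $p^2+q^2\le2L^2$. Otherwise,
$$p^2+q^2\le p^2+(2L-p)^2=2L^2+2(p-L)^2\le2L^2+2x^2.\qquad∎$$

*Lemma 2.* Since $f$ has full support, we can let $\gamma_\ell\to0$ so slowly that the event
$$\mathcal G=\{\mathbf n_+\ge1-\gamma_\ell,\ \ \mathbf n_-\le-1+\gamma_\ell\}$$
has probability $1-o(1)$. Replacing $\mathbf n_\pm$ by $\pm1$ never decreases the range. On $\mathcal G$, it changes both the range and $e_{a,b}$ by at most $2\gamma_\ell$. On each acceptance event involved, $|e_{a,b}|\le\eta+2+2\gamma_\ell$. The four inequalities follow. ∎

## Appendix B: Proof of Corollary 1

We have $\exp(Q_{\mathsf{AD}})=(\mathsf{PA}\cdot\mathsf{MSE})\,\mathsf{PA}^{\lambda-1}$. For $\lambda\ge1$, the claim follows from (2).

For $\lambda<1$, use the construction and the units of Section V-B, with $\alpha\le1/9$ and $\varepsilon=\zeta^{2+1/\lambda}$. Then $K\le5/2$. By (3), two nodes achieve
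$$\exp(Q_{\mathsf{AD}})\ge\tfrac52(\alpha+3\zeta)^{\lambda-1}-o(1)\ \text{ units}.$$

For one node there are two cases.

- If $\mathsf{PA}\ge\zeta^{1/\lambda}$, then (4) gives $\exp(Q_{\mathsf{AD}})\le\mathsf{MSE}\le\frac52+O(\zeta)+o(1)$ units.
- Suppose $\mathsf{PA}<\zeta^{1/\lambda}$. On the event $\mathcal G$ of Appendix A, an accepted error has square at most $1/\zeta+o(1)$ units. Outside $\mathcal G$, it is at most a constant $C$ independent of $\ell$. Hence
$$\exp(Q_{\mathsf{AD}})\le\big(1/\zeta+o(1)\big)\mathsf{PA}^\lambda+C\min\{\mathsf{PA},\Pr(\mathcal G^c)\}\,\mathsf{PA}^{\lambda-1}\le1+o(1)\ \text{ units},$$
since the second term is at most $C\Pr(\mathcal G^c)^\lambda$.

Let $\ell\to\infty$ and then $\zeta\to0$. The ratio of the two optimal values of $\exp(Q_{\mathsf{AD}})$ has lower limit at least $\alpha^{\lambda-1}$. This is unbounded as $\alpha\to0$. ∎

## Appendix C: Proof of Corollary 2

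Here $\exp(Q_{\mathsf{AD}})=\mathsf{MSE}\cdot\mathsf{PA}^2\le\mathsf{MSE}$. With $k\ell$ nodes, Theorem 3 guarantees $\exp(Q_{\mathsf{AD}})\ge1-o(1)$ against every $2$-admissible decoder. Every best response thus satisfies both lower bounds.

With one node, let the DC use the range rule with $\eta=2$. Put $\mu=\frac{k^2+1}{2k^2}\ge\frac12$, and take $z\ge0$ by symmetry. If $z$ satisfies (5), then $W(z)\le\mu+o(1)$ by (6). Otherwise $P(z)\le1/2$, and every accepted error is at most $1+o(1)$ in absolute value, so $W(z)\le\frac12+o(1)$. Every strategy therefore has
$$\mathsf{PA}\cdot\mathsf{MSE}\le\mu+o(1).$$

The offset $z=2-\gamma-\rho$, with $\rho$ as in Section VI, is always accepted and has $W(z)=\mu+o(1)$. A best response must then have $\mathsf{PA}\ge1-o(1)$, and hence $\mathsf{MSE}\le\mu+o(1)$. The DC's equilibrium choice does at least as well as this rule, which gives both upper bounds. ∎
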